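# An Optimal Parameter Search for the Generalized Homogeneous Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many generalized homogeneous models (GHMs) are needed to compute one cubic-regularized or trust-region step. A GHM is the leftmost eigenproblem of the Hessian bordered by the gradient, and homogeneous second-order methods adjust its corner entry $\delta$ by bisection. For bounded data, we prove that the least worst-case error attainable with $k$ GHMs lies between $(c/k)^k$ and $(C/k)^k$. Hence
$$(1+o(1))\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}$$
GHMs are necessary and sufficient for accuracy $\epsilon$. Randomization does not improve the leading constant, and the lower bound holds on instances where the hard case never occurs. The same law governs the search for a prescribed regularization coefficient. If the border of the matrix may also be rescaled, then $O(\log\log(1/\epsilon))$ eigenproblems suffice.

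## 1 Introduction

Second-order methods for nonconvex optimization spend much of their effort on cubic-regularized or trust-region subproblems. These subproblems are usually reduced to a search over one scalar, with a linear algebra computation at each trial value. The number of trials is therefore a basic part of the cost of a step.

The classical search uses shifted linear systems [7], and Ye [14] showed that $O(\log\log(1/\epsilon))$ iterations suffice in that approach. Sorensen [13], Rendl and Wolkowicz [11], and Rojas, Santos and Sorensen [12] instead border the Hessian by the gradient, compute leftmost eigenpairs, and adjust the corner entry $\delta$. The rates in [12, 13] are superlinear but local. Hazan and Koren [3] obtained a global bound of $O(\log(1/\epsilon))$ approximate eigenvectors for each guess of the optimal value. For the Euclidean ball, their matrices belong to the same bordered family, up to scaling and shifting.

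Recently, bordered eigenproblems have become the basis of homogeneous second-order descent methods [4, 15]. Pei, Wang, Fu and Li [9] extend this approach to equality constraints. Their algorithm, ASODA, obtains each tangential step from an inner loop that changes only $\delta$. The update rule is left open, bisection is suggested, and the cost is measured in GHMs. This raises a question: what is the best possible rule, and can it match the doubly logarithmic count available for linear systems?

We answer this question up to the leading constant.

1. We construct a search whose error after $k$ GHMs is at most $(C/k)^k$. The bound is global, independent of the dimension, and valid in the hard case. It improves the logarithmic counts above by a factor $\log\log(1/\epsilon)$.
2. Every deterministic rule has worst-case error at least $(c/k)^k$, however it combines the computed eigenvectors. Randomized rules need asymptotically the same number of GHMs.
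3. The task of the inner loop of [9] costs $(1+o(1))\log(1/\omega)/\log\log(1/\omega)$ GHMs, where $\omega$ bounds from below the component of the gradient in the leftmost eigenspace.
4. Fixing the corner and scaling the border makes both counts doubly logarithmic.

To our knowledge, no lower bound was known for the bordered family. The closest lower bounds, due to Carmon and Duchi [2], count matrix–vector products. The methods of [1, 6] need only one generalized eigenproblem, but it is of a different type and about twice the size.

Several of our tools are borrowed. The one-step inequality in Lemma 3.4 is Radzik's inequality for Newton's method [10]. Geometric bisection followed by a fast local method is Ye's idea [14], and completing a short step along an approximate eigenvector is due to Moré and Sorensen [7]. Rotating an instance to preserve earlier answers goes back to Nemirovski and Yudin [8]. The main new ingredient is the multiscale family of Subsection 3.3.

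Section 2 constructs the search. Section 3 proves the upper and lower bounds and discusses the hard case. Section 4 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|p\|_P^2=p^TPp$. The least eigenvalue of $H$ is $\lambda_1(H)$, and its eigenspace is $\mathcal S_1(H)$. Logarithms are natural.

## 2 Construction of the search algorithm

For a symmetric matrix $H$, consider
$$m^*:=\min_{p\in\mathbb R^n} m(p),\qquad m(p):=g^Tp+\tfrac12p^THp+\rho(\|p\|).\tag{1}$$
We treat two cases together:

- the cubic case, where $\rho(r)=r^3/3$ and we put $r(\theta):=\theta$;
- the trust-region case, where $\rho=0$ on $[0,1]$, $\rho=+\infty$ elsewhere, and we put $r(\theta):=1$.

In both cases, for $\theta\ge0$, the number $r(\theta)$ minimizes $\rho(r)-\theta r^2/2$ over $r\geq0$. A general cubic coefficient is removed by dividing the objective by it. In [9], $H$ and $g$ are the reduced Hessian and the reduced gradient.

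The GHM with parameter $\delta$ is
$$\min_{\|[v;t]\|\le1}\ [v;t]^TF(\delta)[v;t],\qquad F(\delta):=\begin{bmatrix}H&g\\g^T&\delta\end{bmatrix}.\tag{2}$$
A *query* at $\delta$ returns a minimizer $[v;t]$ and the multiplier $\theta=\max\{0,-\lambda_1(F(\delta))\}$. When $t\ne0$, the associated step is $p=v/t$, and its regularization coefficient is $\sqrt h=\theta/\|p\|$.

**Definition 2.1.** A *$\delta$-method* receives $g$ and a bound $M$ on $\|H\|$ and $\|g\|$. It makes adaptive queries and returns a vector $\hat p\in\mathbb R^n$. It may process the answers arbitrarily, but has no other access to $H$.

Let $\theta_0\ge0$ satisfy $B:=H+\theta_0I\succeq0$. For each eigenvalue $\alpha$ of $B$, let $w_\alpha$ be the squared norm of the projection of $g$ onto its eigenspace. For $z>0$, define
$$p(z):=-(B+zI)^{-1}g,\qquad \phi(z):=\sum_\alpha\frac{w_\alpha}{z+\alpha},\qquad N(z):=\|p(z)\|^2=-\phi'(z),$$
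$$\delta(z):=\phi(z)-z-\theta_0,\qquad G(z):=r(\theta_0+z)^2-N(z).$$
Lemma 3.1 shows that the query at $\delta(z)$ returns $\theta=\theta_0+z$ and the step $p(z)$. We call $z$ the *node* of this query. A node is *short* if $G(z)\ge0$, and *long* otherwise. The function $G$ is strictly increasing when $g\neq0$. Its zero, if it has one, is denoted by $z^*$.

A method chooses $\delta$ and learns the node only afterwards. It therefore cannot simply bisect $\log z$ when $z^*$ is very small. Algorithm 1 first uses Newton steps aimed at $z=0$ to find a value of $\delta$ within $O(z^*)$ of $\delta(z^*)$. It then bisects geometrically around that value.

**Algorithm 1** (input: $g$, $M\ge1$, and $\xi\in(0,1/4]$).

- **Step 0.** Query $\delta=M^2/\xi$ and call the multiplier $\theta_0$. If $\theta_0>0$, set $u=v/\|v\|$.
- **Step 1.** Query $\delta_1=-\theta_0-M$. While the current node $z_j$ is short and $z_j>\xi$, query
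$$\delta_{j+1}=\delta_j+z_j\bigl(1+N(z_j)\bigr).$$
Let $J$ be the last index. If $z_J$ is short, set $z=z_J$ and go to Step 4.
- **Step 2.** Put $\bar s=\delta_J-\delta_{J-1}$ and consider queries at $\delta_J-s$. If $s=\min\{\xi^2,\bar s\}$ gives a short node $z$, go to Step 4. Otherwise bisect $\log s$, starting from $[s_-,s_+]=[\xi^2,\bar s]$ and keeping $s_-$ long and $s_+$ short, until $s_+-s_-\le s_-/(700M^2)$. Let $z_-$ be the node of $s_-$.
- **Step 3.** Let $\Gamma(s)$ be the value of $G$ at the node of $\delta_J-s$. Apply the secant rounds of Lemma 3.3 with $\nu=5/z_-$ until $s_+-s_-\le\xi^2$. Let $z$ be the node of $s_+$.
- **Step 4.** If $z\le2\xi$ and $\theta_0>0$, return $\hat p=p(z)+\tau u$, where $\tau u^Tp(z)\ge0$ and $\|\hat p\|=r(\theta_0+z)$. Otherwise return $\hat p=p(z)$.

## 3 Complexity analysis

We work under the following assumptions.

**(A1)** $\|H\|\le M$ and $0<\|g\|\le M$, where $M\ge1$ is fixed.

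**(A2)** Queries and real arithmetic are exact.

Implicit constants may depend on $M$, but not on $n$. The excluded case $g=0$ is trivial, because Step 0 then provides a leftmost eigenvector of $H$ whenever $\lambda_1(H)<0$.

### 3.1 Preliminary results

We begin with the solution of a GHM. The border scale $\sigma$ in the next lemma equals $1$ until Subsection 3.5.

**Lemma 3.1.** *Let $z,\sigma>0$ and $\delta=\sigma^2\phi(z)-z-\theta_0$. The matrix in (2), with $g$ replaced by $\sigma g$, has the simple leftmost eigenvalue $-(\theta_0+z)$, with eigenvector $[\sigma p(z);1]$. Moreover, $\delta(z)$ is strictly convex, $\delta'(z)=-(1+N(z))$, and*
$$zN\le\phi,\qquad 0<-zN'\le2N,\qquad z|G''|\le3G'.\tag{3}$$

*Proof.* After adding $(\theta_0+z)I$, the leading block is $B+zI\succ0$ and its Schur complement is zero. The shifted matrix is thus positive semidefinite, and its kernel is spanned by $[\sigma p(z);1]$.

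Termwise differentiation gives the assertions on $\delta(z)$, the first two bounds in (3), and $0<zN''\le-3N'$. The function $R(z)=r(\theta_0+z)^2$ satisfies $0\le zR''\le R'$. Since $G=R-N$, the last bound follows. ∎

The next identity measures the error of an arbitrary vector.

**Lemma 3.2.** *Let $\theta=\theta_0+z$ and $\chi(r):=\rho(r)-\rho(r(\theta))+\frac\theta2\bigl(r(\theta)^2-r^2\bigr)\geq0$. Then, for every $p$,*
$$m(p)-m^*\le\tfrac12\|p-p(z)\|^2_{B+zI}+\chi(\|p\|),\tag{4}$$
*with equality if $z=z^*$. If $z$ is short, then $m(p(z))-m^*\le\theta G(z)/2$.*

*Proof.* Completing the square shows that $m(p)$ equals the right-hand side of (4) plus
$$m_0:=-\tfrac12\phi(z)+\rho(r(\theta))-\tfrac\theta2r(\theta)^2.$$
Hence $m_0\le m^*$. If $z=z^*$, then $m(p(z))=m_0$, so $m_0=m^*$. For a short node, $\rho(\|p(z)\|)\le\rho(r(\theta))$, which gives the last assertion. ∎

The final phase of the search uses the following elementary fact.

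**Lemma 3.3.** *Let $\Gamma$ be twice continuously differentiable and have a zero in an interval of length $\zeta\le1/(8\nu)$, on which $\Gamma'>0$ and $|\Gamma''|\le\nu\Gamma'$. A secant round computes the zero $\hat x$ of the chord, intersects the interval with $[\hat x-2\nu\zeta^2,\hat x+2\nu\zeta^2]$, evaluates $\Gamma$ at the new endpoints, and updates $\zeta$. After $i$ rounds, the interval contains the zero and has length at most $2^{-2^i}/(4\nu)$.*

*Proof.* Let $x_-$ be the left endpoint and $x^*$ the zero. By the mean value theorem, each of $\hat x-x_-$ and $x^*-x_-$ equals $-\Gamma(x_-)$ divided by a value of $\Gamma'$. The ratio of two such values is at most $\exp(\nu\zeta)$. Therefore
$$|\hat x-x^*|\le\zeta\bigl(\exp(\nu\zeta)-1\bigr)\le2\nu\zeta^2.$$
The new length $\zeta'$ satisfies $4\nu\zeta'\le(4\nu\zeta)^2$, and initially $4\nu\zeta\le1/2$. ∎

### 3.2 The upper bound

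Step 0 gives $F(\delta)+\theta_0I\succeq0$, and hence $B\succeq0$. If $\theta_0>0$, then $[v;t]$ is a unit vector with $Bv=-tg$ and $g^Tv=-(\delta+\theta_0)t$. Thus $v\ne0$ and
$$u^TBu=\frac{(g^Tu)^2}{\delta+\theta_0}\le\xi.\tag{5}$$
In all cases,
$$\theta_0\le\max\{0,-\lambda_1(H)\}+\xi\le2M.\tag{6}$$
Consequently, every short node $z\le2M$ satisfies $N(z)\le r(\theta_0+z)^2\le16M^2$. Put $\Lambda:=\log(17M^2)$.

**Lemma 3.4.** *Step 1 is well defined, its nodes decrease, and $z_1\le2M$ is short. If $z_1,\dots,z_{j+1}$ are short, then*
$$z_{j+1}\le2M(\Lambda/j)^j.$$

*Proof.* The first node solves $z_1=M+\phi(z_1)$. Since $0<\phi(z)\le M^2/z$, it exists and lies in $[M,2M]$. Every $z\ge M$ is short, because $N(z)\le1\le r(\theta_0+z)^2$.

The number $\delta_{j+1}$ is the value at $0$ of the tangent to $\delta(\cdot)$ at $z_j$. Strict convexity gives $\delta_j<\delta_{j+1}<\delta(0+)$, so there is a node $z_{j+1}\in(0,z_j)$. Write $N_i=N(z_i)$. Convexity at $z_{i+1}$ gives
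$$z_i(1+N_i)=\delta_{i+1}-\delta_i\le(1+N_{i+1})(z_i-z_{i+1}).$$
It follows that
$$\frac{z_{i+1}}{z_i}\le1-\frac{1+N_i}{1+N_{i+1}}\le\log\frac{1+N_{i+1}}{1+N_i}.$$
For $1\le i\le j$, these logarithms sum to at most $\Lambda$. The arithmetic–geometric mean inequality completes the proof. ∎

We next show that the remaining steps are inexpensive.

**Lemma 3.5.** *Steps 2 and 3 use $O(\log\log(1/\xi))$ queries. Step 4 is reached with a short node $z\le2M$ such that*
$$z\le\xi\quad\text{or}\quad0\le z-z^*\le\xi^2.\tag{7}$$

*Proof.* We may assume that $z_J$ is long. Then $z^*\in(z_J,z_{J-1}]$. The tangent intercept $\delta(z)-z\delta'(z)$ decreases in $z$, so
$$0<s^*:=\delta_J-\delta(z^*)\le z^*\bigl(1+N(z^*)\bigr)\le17M^2z^*.\tag{8}$$
The query at $\delta_J-s$ is short exactly when $s\ge s^*$, and its node satisfies $dz/ds=1/(1+N)\le1$. Thus an early exit from Step 2 gives (7).

Otherwise, since $\bar s\le34M^3$, the bisection takes $O(\log\log(1/\xi))$ queries. By (8), its final width $\zeta$ is at most $z^*/41$. Hence $z_-\ge z^*-\zeta\ge40\zeta$. On the final interval, $\Gamma'=G'/(1+N)$, and (3) gives
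$$\frac{|\Gamma''|}{\Gamma'}\le\frac{|G''|}{G'}+\frac{|N'|}{1+N}\le\frac5{z_-}=\nu.$$
Since $\nu\zeta\le1/8$ and $1/\nu\le M$, Lemma 3.3 reduces the width to $\xi^2$ in $O(\log\log(1/\xi))$ rounds. This gives (7). ∎

**Theorem 3.1.** *Algorithm 1 returns $\hat p$ with $m(\hat p)-m^*\le80M^3\xi$. If $2M(\Lambda/j)^j\le\xi$, it makes at most $j+O(\log\log(1/\xi))$ queries.*

*Proof.* Lemma 3.4 gives $J\le j+1$, and Lemma 3.5 bounds the other queries. We estimate the error by Lemma 3.2.

If $z\le2\xi$ and $\theta_0>0$, then $\tau^2\le16M^2$ and $\chi(\|\hat p\|)=0$. By (5), the error is at most $\frac12\tau^2(\xi+z)\le24M^2\xi$.

If $z\le2\xi$ and $\theta_0=0$, the error is at most $zG(z)/2\le16M^2\xi$.

If $z>2\xi$, then (7) gives $z^*\ge\xi$. On $[z^*,z]$ we have $G'\le8M+32M^2/\xi$, so $G(z)\le40M^2\xi$. Since $\theta_0+z\le4M$, the error is at most $80M^3\xi$. ∎

### 3.3 The deterministic lower bound

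We construct instances whose eigenvalues occupy geometrically separated scales. The weights $w_\alpha$ can then be changed so that each query uncovers only one new scale.

Fix an integer $L\ge3$ and numbers $K\ge13$ and $\gamma\ge1$. Put
$$q:=\frac1{300\gamma^2KL},\qquad\omega:=q^{L+2},\qquad b_\ell:=q^\ell,\qquad a_\ell:=\frac{\omega^2}{b_\ell},\qquad I_\ell:=(a_\ell,b_\ell).$$
Then $I_1\supset\dots\supset I_{L+1}\ni\omega$. Let $D$ be the diagonal matrix of order $n=4L+1$ whose entries are $0$ and the elements of the disjoint sets
$$\Sigma_\ell:=\{a_\ell/2,\ 2a_\ell,\ b_\ell/2,\ 2b_\ell\},\qquad1\le\ell\le L.$$
The weight at $0$ is always $w_0=\omega^2$. The other weights range over the box
$$W:=\{w\in\mathbb R^{4L}:|w_\alpha-\bar w_\alpha|\le\bar w_\alpha/2\},\qquad\bar w_\alpha:=20Kb_{\ell+1}\alpha\quad(\alpha\in\Sigma_\ell).$$
For $w\in W$ and an orthogonal matrix $U$, the instance is
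$$H=U(D-I)U^T,\qquad g=U(\sqrt{w_\alpha})_\alpha.\tag{9}$$

We use $\theta_0=1$, so $B=UDU^T$. As $w_0>0$, the function $\delta(z)$ maps $(0,\infty)$ onto $\mathbb R$. Every query therefore has a node, and we let it return the eigenvector with $t>0$. We also give the method all eigenvalues of $H$ and the unit vector $u_1\in\mathcal S_1(H)$ with $u_1^Tg=\omega$.

**Lemma 3.6.** *Every instance (9) satisfies (A1) with $M=1$, and $z^*\in I_{L+1}$. A node outside $I_{L+1}$ has $\sqrt h\notin[1/\gamma,\gamma]$. Furthermore,*
$$|\delta(y)-\delta(\omega)|\le3b_\ell\qquad(y\in I_\ell,\ 1\le\ell\le L+1).\tag{10}$$

*Proof.* Put $\beta:=75KqL=1/(4\gamma^2)$. For $\alpha\in\Sigma_\ell$ we have $w_\alpha\le30Kb_{\ell+1}\alpha$. Summation gives
$$\sum_{\alpha>\omega}\frac{w_\alpha}{\alpha^2}\le\beta,\qquad\sum_{0<\alpha<\omega}w_\alpha\le\beta\omega^2.$$
All entries of $D$ lie in $[0,2q]$. Hence $\|H\|=1$, $\|g\|^2\le2\omega^2+4q^2\beta\le1$, and
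$$\frac{\omega^2}{z^2}\le N(z)\le\beta+(1+\beta)\frac{\omega^2}{z^2}.$$

If $z\ge b_{L+1}=\omega/q$, then $N(z)\le\beta+2q^2<\gamma^{-2}$. Such a node is short and has $\sqrt h>\gamma$. If $z\le a_{L+1}=q\omega$, then $\|p(z)\|\ge1/q$. Such a node is long and has $\sqrt h\le2q<1/\gamma$. Finally,
$$\int_{a_\ell}^{b_\ell}(1+N(z))\,dz\le(1+\beta)\left(b_\ell+\frac{\omega^2}{a_\ell}\right)\le3b_\ell,$$
which proves (10). ∎

For $3\le\ell\le L+1$, call a list of nodes $y_1,\dots,y_j$ *$\ell$-admissible* if there are distinct labels $\ell_1,\dots,\ell_j\in\{3,\dots,\ell-1\}$ with $y_i\notin I_{\ell_i}$. The empty list is included. The next lemma provides a change of weights that such nodes cannot detect.

**Lemma 3.7.** *For an $\ell$-admissible list, there is $d\in\mathbb R^{4L}$ such that $\Delta(z):=\sum_{\alpha>0}d_\alpha/(z+\alpha)$ has the following properties.*

1. *$\Delta(y_i)=\Delta'(y_i)=0$ for all $i$, and $\sum_\alpha d_\alpha=\sum_\alpha\alpha d_\alpha=0$.*
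2. *$\Delta(z)\ge Kb_\ell/2$ on $I_\ell$.*
3. *For $\alpha\in\Sigma_\mu$, we have $|d_\alpha|\le4Kb_\ell\alpha$ if $\mu<\ell$, and $d_\alpha=0$ otherwise.*

*Proof.* For $\kappa\in[0,1]$, define
$$R_\kappa(x):=\frac{(1-\kappa x)^2}{(1+2x)(1+x/2)}.$$
To the node $y_i$, with label $\mu=\ell_i$, assign the factor
$$f_\mu(z):=\begin{cases}R_{b_\mu/y_i}(z/b_\mu),&y_i\ge b_\mu,\\ R_{y_i/a_\mu}(a_\mu/z),&y_i\le a_\mu.\end{cases}$$
Add the two factors $f_\mu(z):=R_0(z/b_\mu)$ for $\mu=1,2$, and set $\Delta:=Kb_\ell\prod_\mu f_\mu$.

Each $f_\mu$ is bounded at infinity and has exactly two poles, both simple and in $-\Sigma_\mu$. Since the labels are distinct, $\Delta$ has only simple poles. Also $\Delta(z)=O(z^{-4})$ at infinity, and $\Delta$ has a double zero at every $y_i$. Partial fractions give the required representation and property 1.

For $z\in I_\ell$, the argument $x$ of the factor with label $\mu$ lies in $(0,q^{\ell-\mu})$. There $R_\kappa(x)\ge1-5x$. The product of the factors is thus at least $1-5q/(1-q)\ge1/2$, which proves property 2.

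It remains to bound the residue at a pole $-\alpha$ of $f_\mu$. At either pole $x_0\in\{-1/2,-2\}$, the residue of $R_\kappa$ has modulus
$$\tfrac23(1+\kappa|x_0|)^2\le3|x_0|.$$
For both substitutions, $|dz/dx|=\alpha/|x_0|$ at this pole. Hence the residue of $f_\mu$ has modulus at most $3\alpha$.

Consider another factor, with label $\mu'$. At $z=-\alpha$, its argument $x$ is negative and satisfies
$$\tilde x:=\min\{|x|,1/|x|\}\le2q^{|\mu-\mu'|}.$$
This is immediate if the two factors use the same type of substitution. For different types, it follows from $|x|\le2q^{2L+4-\mu-\mu'}$. The expression $(1+|x|)^2/|(1-2|x|)(1-|x|/2)|$ bounds $|R_\kappa(x)|$ and is invariant under $|x|\mapsto1/|x|$. As $\tilde x\le1/10$, we obtain
$$|R_\kappa(x)|\le\frac{(1+\tilde x)^2}{(1-2\tilde x)(1-\tilde x/2)}\le\exp(6\tilde x).$$
The numbers $\tilde x$ sum to at most $4q/(1-q)\le5q$. The other factors therefore contribute at most $\exp(30q)\le4/3$, which proves property 3. ∎

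One such change at each level can be accommodated, because
$$\sum_{\ell>\mu}4Kb_\ell\alpha\le5Kb_{\mu+1}\alpha=\bar w_\alpha/4\qquad(\alpha\in\Sigma_\mu).\tag{11}$$
Moreover, the change is invisible in the returned vectors. Indeed,
$$u_1^Tp(y)=-\frac\omega y,\qquad g^Tp(y)=-\phi(y),\qquad p(y)^Tp(y')=\frac{\phi(y)-\phi(y')}{y'-y}\quad(y\ne y').\tag{12}$$
The Gram matrix of $u_1,g,p(y_1),\dots,p(y_j)$ is thus determined by $\|g\|^2$ and the numbers $y_i,\phi(y_i),N(y_i)$. Property 1 preserves these numbers. Families with equal Gram matrices are orthogonally equivalent. Hence, if $w+d\in W$, we can replace $w$ by $w+d$ and adjust $U$ so that $u_1$, $g$ and all earlier answers stay the same.

We now convert this freedom into an error bound.

**Lemma 3.8.** *Let $y_1,\dots,y_k$ be $(L+1)$-admissible. Let $S$ be the reflection that fixes $V:=\operatorname{span}\{u_1,g,p(y_1),\dots,p(y_k)\}$ and negates $V^\perp$. The instances $(H,g)$ and $(SHS,g)$ give the same answers to these queries, and every $\hat p$ has error at least $q^{L+1}$ on one of them.*

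*Proof.* The first assertion holds because $S$ fixes $V$. Take $d$ from Lemma 3.7 with $\ell=L+1$, and put $d_0=0$.

Every $p\in V$ has the form $\psi(B)g$, where $\psi(\alpha)=c_0+\sum_ic_i/(\alpha+y_i)$ for $\alpha>0$, and $\psi(0)$ is arbitrary. Put
$$Q(\alpha):=(\alpha+z^*)\psi(\alpha)^2+2\psi(\alpha)\ge-\frac1{\alpha+z^*}.$$
For $\alpha>0$, the function $Q$ is a linear combination of $1$, $\alpha$, $(\alpha+y_i)^{-1}$ and $(\alpha+y_i)^{-2}$. Property 1 gives $\sum_\alpha d_\alpha Q(\alpha)=0$. Since $w-d\ge0$ by (11),
$$\|p-p(z^*)\|^2_{B+z^*I}=\phi(z^*)+\sum_\alpha(w_\alpha-d_\alpha)Q(\alpha)\ge\Delta(z^*)\ge\frac{Kq^{L+1}}2.$$

The errors of $\hat p$ on the two instances are $m(\hat p)-m^*$ and $m(S\hat p)-m^*$. Apply the last bound to $p=(\hat p+S\hat p)/2\in V$. By the equality case of (4) and convexity of the squared norm, the average of the two errors is at least $Kq^{L+1}/4\ge q^{L+1}$. ∎

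**Theorem 3.2.** *Let $L=k+2$ and $K=13$. For every deterministic $\delta$-method making $k$ queries, there is an instance (9) on which no node lies in $I_{L+1}$ and the error is at least $q^{k+3}$.*

*Proof.* Start with $w=\bar w$ and $U=I$. We arrange that the $j$th node lies outside $I_\ell$, where $\ell=j+2$. By induction, the earlier nodes are $\ell$-admissible.

If the new query has its node outside $I_\ell$, we answer it. Otherwise, we first replace $w$ by $w+d$, with $d$ from Lemma 3.7, and adjust $U$ to preserve the earlier answers. By (11), the weights remain in $W$. Before this change, the queried value was within $3b_\ell$ of $\delta(\omega)$ by (10). The change increases $\delta(\omega)$ by at least $13b_\ell/2>6b_\ell$. By (10) again, the node of the query now lies outside $I_\ell$.

After $k$ queries the nodes are $(L+1)$-admissible, and Lemma 3.8 applies. ∎

### 3.4 Randomized methods and the optimal complexity

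A randomized $\delta$-method is a Borel measurable method with an independent random seed. In the next two lemmas we fix the seed. We draw $w$ uniformly from $W$ and, independently, $U$ from the Haar distribution. We may assume that the method makes exactly $k\le L$ distinct queries, so its nodes are distinct.

**Lemma 3.9.** *Conditionally on $u_1$, $g$ and the first $j$ answers, $w$ is uniform on $W\cap\mathcal A_j$, where $\mathcal A_j$ is the affine space specified by the observed values of $\|g\|^2$ and of $\phi(y_i),N(y_i)$ for $i\le j$. Given also $w$, the matrix $U$ is uniform among the orthogonal matrices consistent with the observed vectors.*

*Proof.* For $j=0$, this follows from orthogonal invariance and the fact that $\|g\|^2$ is affine in $w$. Assume the claim for $j-1$ and condition on those observations. The next query is then fixed.

On $W\cap\mathcal A_{j-1}$, consider the smooth map $w\mapsto(y,N(y))$, where $y$ is the new node. Define the linear forms
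$$P_y(d):=\sum_\alpha\frac{d_\alpha}{y+\alpha},\qquad \tilde P_y(d):=\sum_\alpha\frac{d_\alpha}{(y+\alpha)^2}.$$
Implicit differentiation gives
$$\mathrm dy=\frac{P_y}{1+N(y)},\qquad\mathrm d\bigl(N(y)\bigr)=\tilde P_y+N'(y)\,\mathrm dy.$$
The Jacobian of the map is therefore $\|P_y\wedge\tilde P_y\|/(1+N(y))$, with both forms restricted to the directions of $\mathcal A_{j-1}$.

This Jacobian is nonzero. Indeed, the numerator of $\sum_\alpha d_\alpha/(z+\alpha)$ is an arbitrary polynomial of degree at most $4L-1$. Its top coefficient, and its values and derivatives at $j\le L$ distinct points, can be prescribed independently. The Jacobian is also constant on each fibre, and the fibres are the sets $W\cap\mathcal A_j$. By the coarea formula, $w$ is uniform on its fibre given $(y,N(y))$.

By (12), the projection of $p(y)$ onto the span of the earlier vectors is now known, as is the length of its orthogonal component. Given $w$, the direction of this component is uniform, by the induction hypothesis on $U$. Observing it gives no further information about $w$, and leaves $U$ uniform among the consistent matrices. ∎

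Let $W^\circ:=\{w:|w_\alpha-\bar w_\alpha|\le\bar w_\alpha/4\}$. We show that a method is unlikely to skip many scales.

**Lemma 3.10.** *Let $L\ge k+2$. Conditionally on $w\in W^\circ$, the nodes fail to be $(L+1)$-admissible with probability at most $2^{5L}(6/K)^{L-k-1}$.*

*Proof.* Put $\ell_0=2$. Let $\ell_i$ be the least $\ell\in\{\ell_{i-1}+1,\dots,L\}$ with $y_i\notin I_\ell$. If there is none, put $\ell_i=L+1$ and stop labelling. Admissibility can fail only if this happens for some $i\le k$.

Fix a sequence $2=\ell_0<\dots<\ell_j=L+1$ with $j\le k$. Let $A_i$ be the event that the first $i$ labels agree with it. Define nested boxes $W_\ell$ by
$$|w_\alpha-\bar w_\alpha|\le\frac{\bar w_\alpha}4+\sum_{\max\{\ell,\mu\}<\ell'\le L+1}4Kb_{\ell'}\alpha\qquad(\alpha\in\Sigma_\mu).$$
By (11), $W^\circ=W_{L+1}\subset W_L\subset\dots\subset W_2\subset W$. With $e_i:=\ell_i-\ell_{i-1}-1$, we claim that
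$$\mathbb P(A_i,\ w\in W_{\ell_i})\le(6/K)^{e_i}\,\mathbb P(A_{i-1},\ w\in W_{\ell_{i-1}}).\tag{13}$$

This is clear for $e_i=0$. Otherwise, write $\ell=\ell_{i-1}$ and condition on the observations before query $i$, on the event $A_{i-1}$. The earlier nodes are $(\ell+1)$-admissible. Let $d$ be the corresponding vector from Lemma 3.7, which is parallel to $\mathcal A_{i-1}$.

The event $A_i$ requires $y_i\in I_{\ell+e_i}$. By (10), this confines $\phi(\omega)$ to a fixed interval of length $6b_{\ell+e_i}$. On a line $w+\tau d$, it therefore confines $\tau$ to an interval of length at most
$$\frac{6b_{\ell+e_i}}{Kb_{\ell+1}/2}=\frac{12q^{e_i-1}}K\le2(6/K)^{e_i}.$$
If this line meets $W_{\ell_i}\subset W_{\ell+1}$, then property 3 shows that it meets $W_\ell$ in a $\tau$-interval of length at least $2$. Lemma 3.9 and Fubini's theorem on $\mathcal A_{i-1}$ now give (13).

We have $\sum_ie_i=L-1-j\ge L-k-1$. Multiply the inequalities (13), sum over at most $2^L$ sequences, and divide by $\mathbb P(w\in W^\circ)=2^{-4L}$. ∎

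We can now state the main result. Let $E(k)$ be the infimum, over deterministic $\delta$-methods with at most $k$ queries, of the worst-case error under (A1) in all dimensions. Let $T(\epsilon)$ be the least number of queries that guarantees error at most $\epsilon$. Define $T^{\rm ran}(\epsilon)$ likewise for randomized methods that succeed with probability at least $2/3$ on each instance.

**Theorem 3.3.** *In both the cubic and the trust-region case, there are an absolute constant $c>0$ and a constant $C=C(M)$ such that*
$$(c/k)^k\le E(k)\le(C/k)^k\qquad(k\ge1).$$
*As $\epsilon\to0$,*
$$T(\epsilon)\sim T^{\rm ran}(\epsilon)\sim\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$

*Proof.* For large $k$, apply Theorem 3.1 with $\xi=2M(\Lambda/j)^j$. It uses $j+O(\log j)$ queries, so we may take $j=k-O(\log k)$. This gives
$$E(k)\le(\Lambda/k)^k\exp\bigl(O(\log^2k)\bigr).$$
Small $k$ are covered by returning $0$ and enlarging $C$. Theorem 3.2 with $\gamma=1$ gives
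$$E(k)\ge\bigl(3900(k+2)\bigr)^{-(k+3)}\ge(c/k)^k.$$
Taking logarithms yields the formula for $T$.

For the randomized lower bound, fix $\eta\in(0,1)$ and choose
$$L=k+1+\lceil\eta k\rceil\le3k,\qquad K=6\cdot2^{16/\eta}.\tag{14}$$
The bound in Lemma 3.10 is then at most $2^{-k}$. By Lemma 3.9, the matrices $U$ and $SU$ have the same law given $w$ and the observations. Lemma 3.8 therefore shows that, for $w$ uniform on $W^\circ$, the error is at least $q^{L+1}$ with probability at least $(1-2^{-k})/2$. This exceeds $1/3$ for $k\ge2$.

The estimate holds for every seed, so averaging gives a fixed instance with the same bound. Since $\log(1/q^{L+1})=(1+\eta+o(1))k\log k$, we obtain
$$T^{\rm ran}(\epsilon)\ge\frac{1-o(1)}{1+\eta}\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$
Let $\eta\to0$ and use $T^{\rm ran}\le T$. ∎

### 3.5 A discussion on the inner loop and the hard case

The inner loop of [9] stops when $\sqrt h$ enters a prescribed interval. After scaling, this interval is $[1/\gamma,\gamma]$ with $\gamma>1$. In the hard case a suitable $\delta$ may not exist, so we make one more assumption.

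**(A3)** The projection of $g$ onto $\mathcal S_1(H)$ has norm at least a known number $\omega>0$.

**Theorem 3.4.** *Fix $\gamma>1$ and assume (A1)–(A3). As $\omega\to0$, the optimal worst-case number of queries needed to obtain an answer with $\sqrt h\in[1/\gamma,\gamma]$ is*
$$(1+o(1))\,\frac{\log(1/\omega)}{\log\log(1/\omega)}.$$
*This holds for deterministic methods and for randomized methods with success probability $2/3$.*

*Proof.* By Lemma 3.6, success on an instance (9) requires a node in $I_{L+1}$. These instances satisfy (A3) whenever $q^{L+2}$ is at least the prescribed $\omega$. The lower bounds follow from Theorem 3.2, and from Lemma 3.10 with the parameters (14).

For the upper bound, use Algorithm 1 in the cubic case. By (A3), there is $\theta^*>\max\{0,-\lambda_1(H)\}$ with $\|(H+\theta^*I)^{-1}g\|=\theta^*$. This equation gives
$$\theta^*\le2M,\qquad\theta^*+\lambda_1(H)\ge\frac\omega{2M},\qquad\theta^*\ge\frac\omega{3M}.$$
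Take $\xi=\min\{\omega/(12M),\log\gamma\}$. By (6), $z^*=\theta^*-\theta_0\ge3\xi$, so the second alternative in (7) holds. By (3), the derivative of $\log\sqrt h$ with respect to $z$ lies in $(0,2/z]$. Since $h=1$ at $z^*$, the final node satisfies
$$0\le\log\sqrt h\le2\xi^2/z^*\le\log\gamma.$$
Theorem 3.1 gives the query count. ∎

**Remark 3.1.** The bisection bound stated in [9, Theorem 3.3] involves only norm bounds, the range of $h$, and the search tolerance. Take the target interval $[1/2,2]$ and a tolerance of at most $1/4$. Theorem 3.2 with $\gamma=4$ shows that the loop can be arbitrarily long, for any update rule, with $\|H\|,\|g\|\le1$. Every answer has $t\ne0$, so the hard-case perturbation of [9] is never triggered. A bound for this loop must therefore involve a further quantity such as $\omega$.

Finally, we show that the obstruction comes from varying only the corner. Scaled borders are familiar from augmented Hessian methods in quantum chemistry [5]. Placing the corner at $-\theta_0$ makes a search of Ye's type [14] available for them.

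**Theorem 3.5.** *Suppose that a query may also replace $g$ in (2) by $\sigma g$, for any $\sigma>0$. Then $O(\log\log(1/\epsilon))$ queries solve (1) to accuracy $\epsilon$, and $O(\log\log(1/\omega))$ queries give a step $p(z)$ with $\sqrt h\in[1/\gamma,\gamma]$ under (A3). Every query after the first has $t\ne0$, even if $g\perp\mathcal S_1(H)$.*

*Proof.* Perform Step 0 and then fix $\delta=-\theta_0$. The function $z/\phi(z)$ increases from $0$ to $\infty$. By Lemma 3.1, every $\sigma>0$ therefore has a node, given by $\sigma^2=z/\phi(z)$. In particular $t\ne0$, and $p(z)=v/(\sigma t)$.

Since $0\preceq B\preceq3MI$,
$$z^2\le\sigma^2\|g\|^2\le z(z+3M).$$
Thus $\sigma=2M/\|g\|$ gives a short node in $[M,2M]$, and $\sigma=\xi/\|g\|$ gives a node at most $\xi$. If the latter is short, (7) holds. Otherwise we have a bracket of length $2\log(2M/\xi)$ in the variable $x=\log\sigma^2$.

Put $Y=zN/\phi\in(0,1]$ and $\Gamma(x)=G(z)$. By (3),
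$$\frac{dx}{d\log z}=1+Y,\qquad\left|\frac{dY}{d\log z}\right|=\left|Y+Y^2+\frac{z^2N'}\phi\right|\le2,\qquad\Gamma'=\frac{zG'}{1+Y}.$$
Hence $|\Gamma''|\le6\Gamma'$. Bisect in $x$ to length $1/48$, and then apply Lemma 3.3 until the length is at most $\xi^2/(2M)$. This takes $O(\log\log(1/\xi))$ queries. The short endpoint satisfies $z-z^*\le z\log(z/z^*)\le\xi^2$, so (7) holds again.

Now perform Step 4. The accuracy estimates in Theorems 3.1 and 3.4 use only (5)–(7) and a short node $z\le2M$, so they apply unchanged. ∎

## 4 Conclusion

We have determined the cost of computing a second-order step by adjusting the corner of a generalized homogeneous model. The optimal error decays like $(\Theta(1)/k)^k$. Algorithm 1 attains this rate, and its number of GHMs is asymptotically optimal even among randomized methods. The slow instances lie near the hard case without triggering its usual test, and rescaling the border removes the obstruction.

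These results count exact eigenproblems and do not measure the matrix–vector products spent inside each one. It remains open whether the same law holds when each query also returns a second eigenpair, as in [12]. A version of Algorithm 1 for inexact eigensolvers, and a numerical comparison of the two searches, are also left for future work.
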